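# A Sharp Tractability Threshold for Power Sum Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Power sum inference eliminates the variables of a graphical model in a fixed order, each at its own temperature, or weight. Ping, Liu and Ihler gave decomposition bounds on its value. We ask when the value itself can be computed accurately. With unequal weights, the associated distribution is not Markov on the graph, so the usual algorithms for weakly coupled models do not apply. We show that the problem nevertheless has a sharp threshold. If the total coupling of every variable is at most $\gamma$ times its weight, for a fixed $\gamma<1$, there is a polynomial-time approximation scheme for every graph and every elimination order. For every $\gamma>1$, approximation within $n^{1-\epsilon}$ is PSPACE-hard, already on bounded-degree Ising models with two distinct weights. The main tool is a generating function that controls all the interactions created by variable elimination.

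## 1 Introduction

Most queries on a graphical model can be answered by eliminating its variables one at a time. Summing them out gives the partition function, maximizing gives the MAP value, and summing some before maximizing the rest gives marginal MAP. Building on [12], Ping, Liu and Ihler [14] treat these as instances of one task, *power sum inference*, in which variable $i$ is eliminated with its own weight $\tau_i$. They bound its value $\Phi_\tau(\theta)$ by dividing each weight among small cliques. This division produces unequal weights even when the original query is an ordinary sum.

In that framework, power sums are evaluated by enumeration, and hence only on small cliques. Ordinary sums have a second source of tractability: weakly coupled models can be approximated to any accuracy, whatever their treewidth. *Does power sum inference have such a high-temperature phase, and where does it end?* There are reasons to doubt that it does. Power sums with different weights do not commute, a prescribed order can create interactions of unbounded size even on a tree, and $n$ alternating weights resemble a game with $n$ rounds.

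In this work, we answer the question in terms of the *load*, the largest ratio of a variable's total coupling to its weight. Our answer has four parts:

1. *Analyticity*: below load one, $\Phi_\tau$ has no phase transition, uniformly in the graph, the weights and the order.
2. *Tractability*: in the same range, it can be approximated in polynomial time. The algorithm is randomized in general and deterministic at bounded degree.
3. *Sharpness*: above load one, even crude approximation is PSPACE-hard.
4. *Larger components*: a decomposition bound for marginal MAP can include a weakly coupled term of unbounded treewidth and remain convex and efficiently computable.

Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 establishes the high-temperature phase, and Section 5 turns it into an algorithm. Section 6 gives the matching hardness result, and Section 7 concludes. Full proofs are in the supplement.

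## 2 Background

Let $x_1,\dots,x_n$ take values in $\{0,\dots,d-1\}$, and consider real log-potentials
$$\theta(x)=\sum_{i}\theta_i(x_i)+\sum_{\alpha\in\mathcal F}\theta_\alpha(x_\alpha),\qquad 2\le|\alpha|\le c .$$
Given weights $\tau_i>0$, set $F_0=\theta$ and
$$F_k(x_{k+1:n})=\tau_k\log\sum_{x_k}\exp\big[F_{k-1}(x_{k:n})/\tau_k\big],\qquad \Phi_\tau(\theta)=F_n. \tag{1}$$
This is the *weighted log partition function* of [14]. The numbering of the variables is arbitrary, so (1) covers every elimination order. A step tends to maximization as $\tau_k\to0$. We write $W=\sum_i\tau_i$.

Each step is 1-Lipschitz in the maximum norm. It also passes through any additive term that does not involve $x_k$, so $\Phi_\tau$ is additive over disjoint unions of models.

The associated belief is $\mu(x)=\prod_k\mu(x_k\mid x_{k+1:n})$, where $\mu(x_k\mid x_{k+1:n})\propto\exp[F_{k-1}/\tau_k]$. It need not respect the graph. On the chain $x_2-x_1-x_3$ with $\tau_2=\tau_3$, for example,
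$$\mu(x)\propto\exp\big[\theta(x)/\tau_1+(1/\tau_2-1/\tau_1)F_1(x_2,x_3)\big],$$
so $x_2$ and $x_3$ are generally dependent given $x_1$.

**Coupling and load.** Let $x^+,x^-$ be configurations that agree outside a set $S$. For $\sigma\in\{\pm1\}^S$, let $x^\sigma$ take each coordinate $i\in S$ from $x^{\sigma_i}$. The largest mixed difference of a function $F$ on $S$ is
$$\|F\|_S=\max_{x^+,x^-}\Big|2^{-|S|}\sum_{\sigma}\Big(\prod_{i\in S}\sigma_i\Big)F(x^\sigma)\Big| .$$
Thus $\|F\|_\emptyset=\max|F|$, and $\|F\|_S$ cannot increase when $S$ grows. Define
$$\ell_i^\alpha=\sum_{j\in\alpha\setminus i}\|\theta_\alpha\|_{\{i,j\}},\qquad \mathrm{load}(\theta,\tau)=\max_i\frac1{\tau_i}\sum_{\alpha\ni i}\ell_i^\alpha .$$
For an Ising model with couplings $J_{ij}$ and arbitrary fields, the load is $\max_i\sum_j|J_{ij}|/\tau_i$.

Shifting costs between cliques and nodes changes neither $\Phi_\tau$ nor the load. We may therefore assume that $\theta_\alpha$ vanishes whenever at most one of its arguments is nonzero. Changing the arguments away from zero one at a time then gives
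$$\|\theta_\alpha\|_{\{i\}}\le2\ell_i^\alpha,\qquad \|\theta_\alpha\|_\emptyset\le4\sum_{i\in\alpha}\ell_i^\alpha. \tag{2}$$

## 3 Related Work

Weighted mini-bucket [12] and generalized dual decomposition [14] bound $\Phi_\tau$ for all potentials, but cannot reach a prescribed accuracy with cliques of fixed size. Any error they make on a small model grows linearly over disjoint copies. In physics, (1) is the free energy of a system coupled to several heat baths. It has been analyzed for mean-field spin glasses with a fixed number of monotonically ordered temperatures [6, 8]. We know of no earlier approximation scheme, or analyticity theorem, for arbitrary weights and orders on general graphs.

For *equal* weights the picture is well developed. Load below one implies Dobrushin's condition [10], and hence rapid mixing of Gibbs sampling [5]. Our pairwise coupling is the log-influence of [9]. Barvinok and Barvinok [3] prove zero-freeness under a similar condition for quadratic and cubic Boolean models. On bounded-degree Ising models, algorithms reach the tree uniqueness threshold [17, 21], beyond which the antiferromagnetic problem is NP-hard [11, 19]. These algorithms use the Markov property or the freedom to sum out variables in any order, and unequal weights remove both.

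We borrow several techniques. The interpolation method is due to Barvinok [2], and was made polynomial at bounded degree by Patel and Regts [13]; see also [22]. Sampling the terms of a convergent expansion is the idea behind diagrammatic Monte Carlo [16], and polynomial-time high-temperature algorithms without a degree bound are also known for quantum systems [15]. Our generating function is in the spirit of the majorants of Brydges and Kennedy [4]. The hardness proof encodes bits as phases, following Sly [18], and starts from the games of Condon, Feigenbaum, Lund and Shor [7]. The new ingredient is an invariant of power sum elimination that holds for every order and loses nothing in the threshold.

## 4 A High-Temperature Phase for Power Sums

In this section, we track how interactions spread under elimination. Give each clique a parameter $z_\alpha$, set
$$F_0(x;z)=\sum_i\theta_i(x_i)+\sum_\alpha z_\alpha\theta_\alpha(x_\alpha),$$
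and define $F_k(\cdot\,;z)$ by (1). Fix $z_0\in[0,1]$, and collect all differences and derivatives of total order at least two in the formal series
$$\mathcal K_k(y,\zeta)=\sum_{\substack{S\subseteq\{k+1,\dots,n\},\ \nu\in\mathbb N^{\mathcal F}\\ |S|+|\nu|\ge2}}\big\|\partial_z^\nu F_k(\cdot\,;z_0\mathbf 1)\big\|_S\;y^S\,\frac{\zeta^\nu}{\nu!},\qquad y^S=\prod_{i\in S}y_i .$$
We write $\partial_i$ for $\partial/\partial y_i$, and $\ll$ for coefficientwise inequality. Let
$$\psi(u)=u+\sum_{j\ge2}(2u)^j,\qquad \Psi(u)=\int_0^u\psi(v)\,dv .$$

**Theorem 4.1.** *(1) For every $k$,*
$$\mathcal K_k\ \ll\ \mathcal K_{k-1}\big|_{y_k=0}+\tau_k\,\Psi\big(\partial_k\mathcal K_{k-1}/\tau_k\big). \tag{3}$$
*(2) Suppose that nonnegative numbers $y_i,\zeta_\alpha$ satisfy*
$$\psi\big(\partial_i\mathcal K_0(y,\zeta)/\tau_i\big)\le y_i\qquad\text{for all } i. \tag{4}$$
*Then $\mathcal K_n(\zeta)\le\sum_iy_i\,\partial_i\mathcal K_0(y,\zeta)$. The same holds with $\ll$ in place of $\le$ if $\zeta$ is formal and the $y_i$ are series in $\zeta$ with nonnegative coefficients and no constant term.*

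The proof is in Supplement A. The lowest-order part of (3) already explains the threshold. It reads
$$\|F_k\|_{\{i,j\}}\le\|F_{k-1}\|_{\{i,j\}}+\|F_{k-1}\|_{\{i,k\}}\,\|F_{k-1}\|_{\{k,j\}}/\tau_k .$$
Eliminating $k$ removes the coupling between $i$ and $k$ and passes it on to the other neighbors of $k$. If the total coupling of $k$ is at most $\tau_k$, the total coupling of $i$ does not grow. Part (2) extends this argument to all orders, and its hypothesis involves only the original model.

### 4.1 Analyticity

Let $\phi(z)=F_n(z\mathbf 1)$ for scalar $z$. Then $\phi(1)=\Phi_\tau(\theta)$, while $\phi(0)$ is a sum of single-variable terms.

**Theorem 4.2.** *For every $\gamma<1$ and $c$ there is $\rho>0$ with the following property. If $\mathrm{load}(\theta,\tau)\le\gamma$, then $\phi$ extends holomorphically to $\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\}$, and $|\phi(z)-\phi(0)|\le6W$ there.*

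Supplement B proves this by solving (4) with a constant vector $y$. The width $\rho$ does not depend on $n$, $d$, the degrees, the node potentials, the weights or the order.

### 4.2 Connection With a Branching Process

The Taylor coefficients $a_\nu=\partial_z^\nu F_n(0)/\nu!$ are indexed by multisets $\nu$ of cliques. A simple random process locates the large ones. Assume the load is at most one, and put $p_i^\alpha=\ell_i^\alpha/\tau_i$.

The procedure $\mathrm{Grow}(i)$ selects at most one clique, choosing $\alpha\ni i$ with probability $p_i^\alpha/2$. With the remaining probability $p_i^0\ge1/2$, it stops. If it selects $\alpha$, it records $\alpha$ and runs $\mathrm{Grow}(j)$ independently for every $j\in\alpha$, including $i$.

Let $P_i(\nu)$ be the probability that $\mathrm{Grow}(i)$ halts having recorded exactly the multiset $\nu$, and let $P(\nu)=\sum_i\tau_iP_i(\nu)/W$.

**Theorem 4.3.** *If $\mathrm{load}(\theta,\tau)\le1$, then $|a_\nu|\le2^{(c+3)|\nu|}\,W\,P(\nu)$ for every $\nu\ne0$.*

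The proof, in Supplement C, solves (4) with formal series.

## 5 Approximating the Weighted Log Partition Function

In this section, we combine the two estimates. By Theorem 4.2, Taylor coefficients of logarithmic order determine $\Phi_\tau(\theta)$ accurately. By Theorem 4.3, we can sum them by importance sampling.

### 5.1 Interpolation and Sampling

With $\rho$ from Theorem 4.2, put $b=1-e^{-2/\rho}$ and $g(u)=-\frac\rho2\log(1-bu)$. For a truncation order $m$, let $\omega_r$ be the sum of the coefficients of $u^1,\dots,u^m$ in $g(u)^r$.

> **Algorithm 1: Power sum interpolation**
>
> **Input:** potentials $\theta$ and weights $\tau$ with load at most $\gamma<1$; tolerance $\epsilon$.
> **Output:** an estimate of $\Phi_\tau(\theta)$.
>
> 1. Choose $m=O(\log(2+W/\epsilon))$ so that the error in (7) is at most $\epsilon/2$.
> 2. Repeat $O\big(1+4^{(c+3)m}W^2/\epsilon^2\big)$ times:
>    - Draw $i$ with probability $\tau_i/W$ and run $\mathrm{Grow}(i)$, aborting after $m+1$ records.
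>    - If it halts with a multiset $\nu\neq0$, score $\omega_{|\nu|}\,a_\nu/P(\nu)$. Otherwise score $0$.
> 3. Return $\phi(0)$ plus the average score.

**Theorem 5.1.** *Fix $\gamma<1$, $c$ and $d$. Given rational $\theta,\tau$ with load at most $\gamma$, Algorithm 1 returns $\Phi_\tau(\theta)\pm\epsilon$ with probability at least $3/4$, in time polynomial in the input size and $W/\epsilon$. If each variable lies in a bounded number of cliques, there is a deterministic algorithm with the same accuracy and polynomial running time.*

The proof is in Supplement D. Rescaling $(\theta,\tau)$ rescales $\Phi_\tau$, so $W/\epsilon$ is the natural measure of accuracy. For weights in $(0,1]$ we have $W\le n$, and obtain a fully polynomial scheme for $\exp\Phi_\tau$.

### 5.2 Beliefs and Decomposition Bounds

**Sampling the belief.** For fixed $x_{k:n}$, the number $F_{k-1}(x_{k:n})$ is the weighted log partition function of a clamped model, and clamping does not increase the load. Estimating these numbers within $\epsilon\tau_k/(4n)$ gives each conditional of $\mu$ within a factor $e^{\epsilon/(2n)}$. We draw $x_n,\dots,x_1$ in turn, using medians to keep the total failure probability below $\epsilon/2$. This samples $\mu$ within total variation $\epsilon$, in time polynomial in the input size and $W/(\epsilon\min_i\tau_i)$.

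**A global term for marginal MAP.** Now let $\theta$ and $\tau\ge0$ be arbitrary. Split off potentials $\theta^0$ and weights $0\le w^0\le\tau$. The Hölder inequality of [14, Theorem 4.1], with one clique containing all the variables, gives
$$\Phi_\tau(\theta)\le\Phi_{w^0}(\theta^0)+L(\delta,\mathbf w), \tag{5}$$
where $L$ is the bound of [14] for the remainder $(\theta-\theta^0,\tau-w^0)$. We impose the convex constraints $\sum_{\alpha\ni i}\ell_i^\alpha(\theta^0)\le\gamma w_i^0$. A variable with $w_i^0=0$ then has no interactions in $\theta^0$ and is maximized separately, and Theorem 5.1 evaluates the rest.

Each term in (5) is positively homogeneous and, by the same Hölder inequality, subadditive in its potentials and weights. The bound is therefore jointly convex in all its parameters. It reduces to that of [14] at $\theta^0=0$, $w^0=0$, and its minimum is exact whenever the whole model has load at most $\gamma$. The weights $w_i^0$ generally differ even for an ordinary marginal MAP query, since different variables give different shares to their cliques.

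## 6 Hardness Above the Threshold

In this section, we show that the constant one cannot be raised.

**Theorem 6.1.** *For every $\gamma>1$ there is $\Delta$ such that, for every $\epsilon>0$, computing $\Phi_\tau(\theta)\pm n^{1-\epsilon}$ is PSPACE-hard under deterministic polynomial-time Turing reductions. This holds for Ising models with no fields, maximum degree at most $\Delta$, load at most $\gamma$, and weights in $\{1,T\}$ for an integer $T\le n$.*

The proof is in Supplement E. Just above load one, a ferromagnet on an expander has two phases and behaves as a single large spin. A block of weight one moves to whichever phase is more profitable. A block of weight $T$, with its internal couplings scaled by $T$, picks its phase almost uniformly. Interleaving such blocks simulates a game against nature.

Depth-first evaluation of (1) uses polynomial space, so PSPACE is the right class. With equal weights, by contrast, approximation is possible in randomized polynomial time with an NP oracle [20]. Unequal weights thus leave the load threshold where it was, but raise the hardness beyond it from NP to PSPACE.

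## 7 Conclusion

We have shown that power sum inference is tractable for every elimination order when each variable's weight exceeds its total coupling by a constant factor, and PSPACE-hard once this requirement is relaxed past one.

Several questions remain. The exponent in Theorem 5.1 is very large for $\gamma$ near one, and we make no claim of practical speed. We leave load exactly one open, as well as the precise threshold at each fixed degree. In particular, we do not know whether Ising models with $|J_{ij}|\le\beta\min(\tau_i,\tau_j)$ remain tractable throughout the range $(\Delta-1)\tanh\beta<1$.

## References

[1] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021. arXiv:2003.11673.

[2] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[3] A. Barvinok and N. Barvinok. More on zeros and approximation of the Ising partition function. *Forum of Mathematics, Sigma*, 2021. arXiv:2005.11232.

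[4] D. Brydges and T. Kennedy. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 1987.

[5] R. Bubley and M. Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. In *FOCS*, 1997.

[6] F. Camilli, P. Contucci, E. Mingione, and D. Tantari. On the phase diagram of the multiscale mean-field spin-glass. arXiv:2412.00992, 2024.

[7] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.

[8] P. Contucci, J. Kurchan, and E. Mingione. Equilibrium and dynamics of a multi-bath Sherrington–Kirkpatrick model. arXiv:1903.01892, 2019.

[9] Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. In *COLT*, 2019.

[10] R. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.*, 1968.

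[11] A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*, 2016.

[12] Q. Liu and A. Ihler. Bounding the partition function using Hölder's inequality. In *ICML*, 2011.

[13] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.

[14] W. Ping, Q. Liu, and A. Ihler. Decomposition bounds for marginal MAP. In *NIPS*, 2015. arXiv:1511.02619.

[15] H. Putterman, A. Zlokapa, and J. Cotler. When quantum thermal states look classical. arXiv:2607.28536, 2026.

[16] R. Rossi, N. Prokof'ev, B. Svistunov, K. Van Houcke, and F. Werner. Polynomial complexity despite the fermionic sign. *EPL*, 2017.

[17] A. Sinclair, P. Srivastava, and M. Thurley. Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs. *J. Stat. Phys.*, 2014.

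[18] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[19] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.

[20] L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

[21] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[22] P. Yao, Y. Yin, and X. Zhang. Polynomial-time approximation of zero-free partition functions. arXiv:2201.12772, 2022.

# Supplement

## A Proof of Theorem 4.1

**A cumulant bound.** Write $\Psi(u)=\sum_{r\ge2}C_ru^r/r!$, so that $C_2=1$ and $C_r=2^{r-1}(r-1)!$ for $r\ge3$. We claim that if $r\ge2$ random variables lie in intervals of half-lengths $h_1,\dots,h_r$, their joint cumulant has absolute value at most $C_rh_1\cdots h_r$.

Cumulants of order at least two are multilinear and unchanged by shifts, so we may assume that all the variables lie in $[-1,1]$. The case $r=2$ is Cauchy–Schwarz. For $r\ge3$, the moment formula for cumulants gives the bound $\sum_\Pi(|\Pi|-1)!$, summed over partitions of $\{1,\dots,r\}$. This counts ordered partitions whose first block contains $1$. Each arises by cutting a permutation that starts with $1$ at some of its $r-1$ gaps, so the count is at most $C_r$.

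**Part (1).** Fix $S\subseteq\{k+1,\dots,n\}$ and $\nu$ with $|S|+|\nu|\ge2$. Fix also configurations $x^\pm$ of $x_{k+1:n}$ that agree outside $S$. For $t\in[-1,1]^S$, define
$$G(x_k;t,z)=\sum_{\sigma\in\{\pm1\}^S}\prod_{i\in S}\frac{1+\sigma_it_i}2\,F_{k-1}(x_k,x^\sigma;z),\qquad \Lambda(t,z)=\tau_k\log\sum_{x_k}e^{G/\tau_k}.$$
At a vertex of the cube, $\Lambda(\sigma,z)=F_k(x^\sigma;z)$. The mixed difference of $\partial_z^\nu F_k$ on $S$ is therefore the average of $\partial_t^S\partial_z^\nu\Lambda$ over the cube.

Regard these $|S|+|\nu|$ differentiations as distinct objects. The derivatives of log-sum-exp are joint cumulants, so Faà di Bruno's formula gives
$$\partial_t^S\partial_z^\nu\Lambda=\sum_\Pi\tau_k^{1-|\Pi|}\operatorname{cum}\big(\partial_BG:B\in\Pi\big).$$
Here $\Pi$ runs over partitions of the differentiations, and $x_k$ has law proportional to $e^{G/\tau_k}$.

Suppose a block $B$ consists of $S_B\subseteq S$ and a multi-index $\nu_B$. Then $\partial_BG$ is a convex combination of mixed differences of $\partial_z^{\nu_B}F_{k-1}$ on $S_B$, with coefficients independent of $x_k$. Hence $|\partial_BG|\le\|\partial_z^{\nu_B}F_{k-1}\|_{S_B}$. Moreover, as $x_k$ varies, $\partial_BG$ stays in an interval of half-length $\|\partial_z^{\nu_B}F_{k-1}\|_{S_B\cup\{k\}}$.

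Use the first bound for the one-block partition, and the cumulant bound for the others. At $z=z_0\mathbf 1$ this gives
$$\|\partial_z^\nu F_k\|_S\le\|\partial_z^\nu F_{k-1}\|_S+\sum_{|\Pi|\ge2}\tau_k^{1-|\Pi|}C_{|\Pi|}\prod_{B\in\Pi}\|\partial_z^{\nu_B}F_{k-1}\|_{S_B\cup\{k\}} .$$
The series $\partial_k\mathcal K_{k-1}$ has no constant term, and its derivative $\partial_y^{S_B}\partial_\zeta^{\nu_B}$ at the origin is the factor for $B$ above. By Faà di Bruno's formula again, the right-hand side is the derivative $\partial_y^S\partial_\zeta^\nu$ at the origin of the right-hand side of (3). All other coefficients of that series are nonnegative, so (3) follows.

**Part (2).** Coefficientwise inequalities between nonnegative series survive differentiation and substitution of nonnegative arguments. The following argument thus covers both the numerical and the formal case.

We show by induction on $k$ that, at the given point $(y,\zeta)$,
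$$\mathcal K_k\le\mathcal K_0\qquad\text{and}\qquad\partial_i\mathcal K_k\le\partial_i\mathcal K_0\quad\text{for all } i>k.$$
Write $\mathcal K_{k-1}=A+y_kB$, where $A$ and $B=\partial_k\mathcal K_{k-1}$ do not involve $y_k$. The induction hypothesis and (4) give $\psi(B/\tau_k)\le y_k$. Differentiating (3), we get for $i>k$
$$\partial_i\mathcal K_k\le\partial_iA+\psi(B/\tau_k)\,\partial_iB\le\partial_iA+y_k\,\partial_iB=\partial_i\mathcal K_{k-1}.$$
Since $\Psi(u)\ll u\psi(u)$, we also have $\mathcal K_k\le A+B\,\psi(B/\tau_k)\le\mathcal K_{k-1}$. This completes the induction.

Finally, $F_0$ is affine in $z$, so every monomial of $\mathcal K_0$ contains some $y_i$. Hence $\mathcal K_n\le\mathcal K_0\le\sum_iy_i\partial_i\mathcal K_0$. ∎

## B Proof of Theorem 4.2

Node potentials have no mixed differences on two or more variables. The triangle inequality therefore gives
$$\mathcal K_0\ll\sum_\alpha\Big[z_0\sum_{S\subseteq\alpha,\,|S|\ge2}\|\theta_\alpha\|_S\,y^S+\zeta_\alpha\sum_{\emptyset\ne S\subseteq\alpha}\|\theta_\alpha\|_S\,y^S\Big]. \tag{6}$$
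Set every $y_i$ to a number $y\in(0,1/2]$, and every $\zeta_\alpha$ to $\rho=y^2$. For $i,j\in S$, we have $\|\theta_\alpha\|_S\le\|\theta_\alpha\|_{\{i,j\}}$, and (2) gives $\|\theta_\alpha\|_S\le2\ell_i^\alpha$. Thus
$$\partial_i\mathcal K_0\le\sum_{\alpha\ni i}\ell_i^\alpha\big[y(1+y)^{c-2}+2y^2(1+y)^{c-1}\big]\le\gamma\tau_i\,(y+2y^2)(1+y)^{c-1}.$$
As $y\to0$,
$$\psi\big(\gamma(y+2y^2)(1+y)^{c-1}\big)=\gamma y+O(y^2).$$
So (4) holds for some $y$ depending only on $\gamma$ and $c$. In particular $\partial_i\mathcal K_0\le\tau_iy$, because $u\le\psi(u)$. Theorem 4.1 now gives, for every $z_0\in[0,1]$,
$$\sum_{r\ge2}\frac{|\phi^{(r)}(z_0)|}{r!}\rho^r\le\mathcal K_n(\rho\mathbf 1)\le\rho W.$$

Hence the Taylor series of $\phi$ at $z_0$ converges on the disc of radius $\rho$. Since $\phi$ is real analytic on $\mathbb R$, the series equals $\phi$ on the real diameter of that disc. By the identity theorem, these series agree where their discs overlap, and define the required extension.

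The Lipschitz property and (2) give $|\phi'|\le\sum_\alpha\|\theta_\alpha\|_\emptyset\le4W$ on the real line. As $\rho\le1/4$, we conclude that $|\phi(z)-\phi(0)|\le4W+4\rho W+\rho W\le6W$. ∎

## C Proof of Theorem 4.3

Take $z_0=0$. Let $U_i(\zeta)$ be the formal series determined, order by order, by
$$U_i=1+4\sum_{\alpha\ni i}p_i^\alpha\zeta_\alpha\prod_{j\in\alpha}U_j .$$
Put
$$y_i=U_i-1,\qquad u_i=2\sum_{\alpha\ni i}p_i^\alpha\zeta_\alpha\prod_{j\in\alpha\setminus i}U_j.$$
Then $y_i=2u_iU_i$, so $y_i=\sum_{j\ge1}(2u_i)^j\gg\psi(u_i)$. By (2) and (6), $\partial_i\mathcal K_0(y,\zeta)\ll\tau_iu_i$. The formal version of (4) therefore holds, and
$$\sum_{|\nu|\ge2}|a_\nu|\zeta^\nu=\mathcal K_n\ll\sum_i\tau_iu_iy_i\ll\frac12\sum_i\tau_iy_i .$$

Let $r=|\nu|\ge2$. Unrolling the recursion shows that the coefficient of $\zeta^\nu$ in $U_i$ is a sum over the halting runs of $\mathrm{Grow}(i)$ that record $\nu$. Each run contributes $4^r\prod p_j^\alpha$, with the product taken over its $r$ selections. The run makes at most $cr+1$ calls, so its probability is at least $2^{-(cr+1)}\prod p_j^\alpha$. The coefficient is thus at most $2^{(c+2)r+1}P_i(\nu)$, which gives $|a_\nu|\le2^{(c+2)r}WP(\nu)$.

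If $\nu$ is a single clique $\alpha$, the Lipschitz property and (2) give $|a_\nu|\le4\sum_{i\in\alpha}\ell_i^\alpha$. Also $WP(\nu)\ge2^{-(c+1)}\sum_{i\in\alpha}\ell_i^\alpha$, so the claim holds in this case too. ∎

## D Proof of Theorem 5.1

**Truncation.** This step follows [2, Section 2.2]. The function $g$ has nonnegative Taylor coefficients, with $g(0)=0$ and $g(1)=1$. Hence $0\le\omega_r\le1$.

Let $R=(1-e^{-1-2/\rho})/b>1$. For $|u|\le R$, the number $1-bu$ has positive real part and modulus in $[e^{-1-2/\rho},2]$. Therefore
$$-\rho/2\le\operatorname{Re}g(u)\le1+\rho/2,\qquad|\operatorname{Im}g(u)|\le\pi\rho/4,$$
so $g(u)$ lies in the domain of Theorem 4.2. By Cauchy's estimate, the $j$th Taylor coefficient of $\phi(g(u))-\phi(0)$ has modulus at most $6WR^{-j}$. Summing at $u=1$ gives
$$\Big|\Phi_\tau(\theta)-\phi(0)-\sum_{1\le|\nu|\le m}\omega_{|\nu|}a_\nu\Big|\le\frac{6WR^{-m}}{R-1}. \tag{7}$$
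This is at most $\epsilon/2$ for some $m=O(\log(2+W/\epsilon))$.

**Computing one term.** Fix $\nu$ with $1\le|\nu|\le m$. Work with polynomials in $z$ modulo all the monomials $z_\alpha^{\nu_\alpha+1}$. This ring has dimension $\prod_\alpha(\nu_\alpha+1)\le2^m$. By additivity, only the at most $cm$ variables in the cliques of $\nu$ affect $a_\nu$.

Let $\mu_k^0\propto e^{\theta_k/\tau_k}$ be the normalized node beliefs. Start from $G=\sum_\alpha z_\alpha\theta_\alpha$ and apply, in the elimination order,
$$G\mapsto\tau_k\log\sum_{x_k}\mu_k^0(x_k)\,e^{G/\tau_k}.$$
The result is $F_n(z)-F_n(0)$, whose coefficient of $z^\nu$ is $a_\nu$. The tables have at most $d^{cm}$ entries. Since $G$ has no constant term, the series for $\exp$ and $\log$ terminate at degree $m$.

In the same ring, the generating functions of the $P_i$ satisfy
$$P_i=p_i^0+\tfrac12\sum_{\alpha\ni i}p_i^\alpha z_\alpha\prod_{j\in\alpha}P_j,$$
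and $m$ iterations starting from $P_i=p_i^0$ determine them. Both $a_\nu$ and $P(\nu)$ thus cost $2^{O(m)}$ arithmetic operations, up to a polynomial factor in the input size.

**Summing the terms.** By Theorem 4.3, $a_\nu=0$ whenever $P(\nu)=0$. The score in Algorithm 1 is therefore an unbiased estimate of the sum in (7), and its absolute value is at most $2^{(c+3)m}W$. By Chebyshev's inequality, the stated number of repetitions gives error at most $\epsilon/4$ with probability at least $7/8$.

If each variable lies in at most $\Delta$ cliques, there are at most $n(\Delta+1)^{cm+1}$ halting runs with at most $m$ records. We list them, remove repeated multisets, and evaluate the sum in (7) directly.

**Precision.** Only $\phi(0)$, the $\mu_k^0$ and the $\omega_r$ can be irrational. An elimination step expresses a coefficient of order $r$ through products of earlier coefficients whose orders sum to $r$, with multipliers of degree $O(r)$ in $\mu_k^0$ and $\tau_k^{\pm1}$. Degrees and bit lengths therefore grow only additively over the at most $cm$ steps.

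It follows that $a_\nu$ is a polynomial of degree $O(m^2)$ in the $\mu_k^0$, with rational coefficients of polynomial bit length. Likewise, $P(\nu)$ is a rational number of polynomial bit length. Rounding the irrational quantities to polynomially many bits changes the output by at most $\epsilon/4$. Simulating the random choices with polynomially many fair coins adds at most $1/8$ to the failure probability. ∎

## E Proof of Theorem 6.1

### E.1 A Quadratic Game Against Nature

Let $s_1,\dots,s_q\in\{\pm1\}$ each be labeled *max* or *average*. For a payoff $Q(s)$, let $\mathrm{val}(Q)$ be the result of eliminating $s_1,\dots,s_q$ in turn by the labeled operations.

Condon et al. [7] prove that every language in PSPACE has a polynomial-length debate between a maximizing player and a uniformly random player, checked with a constant gap by a verifier that uses logarithmically many coins and reads a constant number of bits. Take one predicate for each coin sequence of the verifier. Then, for some constants $k$ and $\epsilon_0>0$, it is PSPACE-hard to estimate $\mathrm{val}(Q)$ within $\epsilon_0$, where $Q$ is the satisfied fraction of a list of predicates on $k$ variables each.

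We make the payoff quadratic. Each predicate is a sum of at most $2^k$ conjunctions. A conjunction of literals $l_1,\dots,l_k\in\{0,1\}$ equals
$$\max_{w\in\{0,1\}}w\,(l_1+\dots+l_k-k+1).$$
Give each conjunction its own max variable $w$, and eliminate these variables first. In $\pm1$ coordinates, four times the sum of these expressions is a multilinear quadratic. Its coefficients are integers whose absolute values total at most a constant times the number of predicates.

Drop the constant term, and multiply every linear term by one new variable, eliminated last. Flipping all the other variables shows that both values of the new variable give the same game value. Hence, for some constant $\epsilon_1\in(0,1)$, it is PSPACE-hard to estimate $\mathrm{val}(Q)$ within $\epsilon_1$ for
$$Q(s)=\frac1{|E|}\sum_{e=uv\in E}\sigma_e\,s_us_v,\qquad\sigma_e\in\{\pm1\},$$
where $E$ is a multiset of pairs. After deleting unused variables, we still write $q$ for their number. Each $u$ occurs in $n_u\ge1$ pairs, and $\sum_un_u=2|E|$.

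### E.2 Blocks With Two Phases

Fix a rational $\beta\in(1,\gamma)$. Let $h(t)$ be the entropy of a $\pm1$ variable with mean $t$. The function $f(t)=\beta t^2/2+h(t)$ has exactly two maximizers $\pm t_*$, where $t_*=\tanh(\beta t_*)>0$. Choose a rational $0<\eta\le\epsilon_1t_*^2/8$, and set
$$\kappa=\min\Big\{\frac{\eta^2}8,\ f(t_*)-\max_{||t|-t_*|\ge\eta/2}f(t)\Big\}>0,\qquad\lambda=\min\Big\{\eta,\frac{\kappa}{2\beta}\Big\}.$$

By [1, Theorem 1.3], for every even $D\geq4$ and all large $N$, one can construct in polynomial time a $D$-regular graph on $N$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{D-1}+1$. Let $A_N$ be its adjacency matrix divided by $D$. Fix $D$ so large that $\|A_N-\mathbf{11}^\top/N\|\le\lambda$ in operator norm.

Replace $s_u$ by a block $X^u$ of $N_u=n_uN$ spins. Divide the block into $n_u$ cells of $N$ spins, one for each occurrence of $u$. Define
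$$H_u(X)=\frac\beta2X^\top A_{N_u}X,\qquad Z_u=\sum_Xe^{H_u(X)},\qquad\pi_u=e^{H_u}/Z_u.$$
Let $s(X)$ be the sign of the mean of $X$, with ties broken by the first spin. Call $X$ *good* if its cell means $\bar X_C$ satisfy
$$\sum_C|\bar X_C-t_*s(X)|\le\eta n_u,$$
and *bad* otherwise. By symmetry, $s(X)$ is uniform under $\pi_u$ conditioned on being good.

**Proposition E.1.** *For all $N$ above a constant, $\pi_u(\mathrm{bad})\le e^{-\kappa N/2}$.*

*Proof.* The Gibbs variational principle, applied to independent spins of mean $t_*$, gives $\log Z_u\ge N_uf(t_*)$.

Fix cell means $t_C$, with average $t$. At most $\exp(N\sum_Ch(t_C))$ configurations have these means, and each has $H_u\le N_u\beta(t^2+\lambda)/2$. Since $h''\le-1$,
$$\frac1{n_u}\sum_Ch(t_C)\le h(t)-\frac1{2n_u}\sum_C(t_C-t)^2 .$$
If these configurations are bad, then either $||t|-t_*|>\eta/2$, or the average of $|t_C-t|$ exceeds $\eta/2$. In both cases their total weight is at most $\exp[N_u(f(t_*)-\kappa+\beta\lambda/2)]$. We have $\beta\lambda/2\le\kappa/4$, and for large $N$ there are $(N+1)^{n_u}\le e^{\kappa N_u/4}$ choices of cell means. Hence $\pi_u(\mathrm{bad})\le e^{-\kappa N_u/2}$. ∎

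### E.3 The Reduction

Let $M=\lceil(q+3)/\eta\rceil$ and $T=M^2$. Give all spins of block $u$ the weight $T_u$, where $T_u=1$ for a max variable and $T_u=T$ for an average variable. Eliminate the blocks in the order $1,\dots,q$. For $e\in E$, let $C_e$ and $C_e'$ be its two cells. Define
$$\Gamma(X)=\frac1{|E|N}\sum_{e\in E}\sigma_e\,X_{C_e}^\top A_NX_{C_e'},\qquad\theta'=\sum_uT_uH_u(X^u),\qquad\theta=\theta'+M\Gamma .$$
Note that $|\Gamma|\le1$. Choose $N=O(M)$ large enough for Section E.2, and so that
$$M/N\le\gamma-\beta,\qquad2qT\,e^{2M-\kappa N/2}\le1. \tag{8}$$
Both $\theta$ and $\theta'$ are Ising models without fields, of degree at most $2D$ and load at most $\beta+M/N\le\gamma$.

Consecutive power sums with equal weights merge into one. Therefore $\Phi_\tau(\theta')=\sum_uT_u\log Z_u$, and
$$\Phi_\tau(\theta)-\Phi_\tau(\theta')=\mathcal E_q\cdots\mathcal E_1(M\Gamma),\qquad\mathcal E_uF=T_u\log\mathbb E_{X^u\sim\pi_u}e^{F/T_u}.$$
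We make three replacements in this expression. All the operators involved are 1-Lipschitz and preserve the bound $|F|\le M$, so the errors add.

1. *Condition each $\pi_u$ on being good.* Let $\xi=\pi_u(\mathrm{bad})\le1/2$. The ratio of the original expectation to the conditioned one lies in $[1-\xi,\,1+\xi e^{2M}]$. So $\mathcal E_uF$ changes by at most $2T\xi e^{2M}$. By (8), the total error is at most $1$.

2. *Replace $\Gamma$ by $t_*^2Q(s)$, where $s_u=s(X^u)$.* For a pair $e=uv$,
$$\Big|\tfrac1NX_{C_e}^\top A_NX_{C_e'}-t_*^2s_us_v\Big|\le\lambda+|\bar X_{C_e}-t_*s_u|+|\bar X_{C_e'}-t_*s_v| .$$
Each cell belongs to exactly one pair. When all blocks are good, it follows that $|\Gamma-t_*^2Q|\le\lambda+2\eta\le3\eta$. The error is at most $3\eta M$.

3. *Replace each operator by its label.* On functions of the signs, the conditioned operator is $F\mapsto T_u\log\big(\frac12\sum_{s_u}e^{F/T_u}\big)$. For $T_u=1$, this is within $\log2$ of the maximum. For $T_u=T$, it is within $T\log\cosh(M/T)\le1/2$ of the average. The total error is at most $q$.

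Altogether,
$$\big|\Phi_\tau(\theta)-\Phi_\tau(\theta')-Mt_*^2\,\mathrm{val}(Q)\big|\le1+q+3\eta M .$$
Estimates of $\Phi_\tau(\theta)$ and $\Phi_\tau(\theta')$ within $1$ each thus determine $Mt_*^2\,\mathrm{val}(Q)$ within $4\eta M$, and $\mathrm{val}(Q)$ within $\epsilon_1/2$. The remaining slack allows $t_*$ to be replaced by a fixed rational approximation. So computing $\Phi_\tau\pm1$ is PSPACE-hard.

Finally, suppose one of these models has $n_0$ spins, and take $r=\max\{T,n_0^{\lceil1/\epsilon\rceil}\}$ disjoint copies. This multiplies $\Phi_\tau$ by $r$ and preserves the degree and the load. The new size $n=rn_0$ satisfies $T\le n$ and $n^{1-\epsilon}\le r$. An estimate within $n^{1-\epsilon}$ therefore recovers the original value within $1$. ∎
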